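\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\htau{\widehat{\tau}}
\def\hK{\widehat{K}}
\def\hpi{\widehat{\pi}}
\def\ls{\log^{*}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Optimal Bounds on Lifting]{Optimal Bounds on Lifting Markov Chains on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Lov\'asz and Pak showed that a lift of a finite Markov chain with mixing time $\tau$ needs time of order at least $\sqrt{\tau/L}$ to mix, where $L=\log(1/p)$ and $p$ is the smallest stationary probability. Ramanan and Smith proved a version for continuous state spaces, in which $p$ measures how widely one move of the chain is spread. Their version requires reversibility and regularity, and it loses further factors. We show that for a lazy chain on any measurable space, reversible or not, every lift has mixing time at least a universal constant times
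\[
1+\sqrt{\frac{\tau}{\log(1+p^{-2}\tau^{-1})}}+\ls L-\ls(L/\tau),
\]
where $\ls$ is the iterated logarithm. This exceeds the earlier bounds by unbounded factors, even on finite spaces. We also construct chains and lifts that attain it, up to a universal constant, for all values of $\tau$ and $p$, and we solve the corresponding problem for reversible lifts.
\end{abstract}

\maketitle

\section{Introduction}

A Markov chain Monte Carlo algorithm samples from a distribution $\pi$ by simulating a chain that converges to $\pi$, and its cost is governed by the mixing time $\tau$ of that chain. One way to reduce the cost is to \textit{lift} the chain. Auxiliary variables, such as a direction of travel, are added to the state, while the equilibrium flow between the original states is kept fixed. For the random walk on a path with $n$ vertices, this lowers the mixing time from order $n^2$ to order $n$ \cite{DHN}. How small can the mixing time $\htau$ of a lift be in general?

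For finite chains, Chen, Lov\'asz and Pak \cite[Theorem 3.1]{CLP} proved that
\begin{equation}\label{EqCLP}
\htau\geq c\sqrt{\tau/L},\qquad L=\log(1/p),
\end{equation}
where $p=\min_x\pi(x)$ and $c>0$ is universal. On a continuous space this says nothing. Ramanan and Smith \cite{RS} therefore considered lazy reversible chains on compact subsets of $\mathbb{R}^d$ or $\mathbb{T}^d$ that move by resampling from $\pi$ on a random set of measure at least $\pi_*$. Under four further conditions, one of which involves constants $\beta,\gamma\in(0,1]$, their Theorem 1 gives
\begin{equation}\label{EqRS}
\htau\geq\frac{\sqrt{\gamma}}{16\sqrt{2\log(4/\pi_*)\log(2/\sqrt{\beta})}}\,\sqrt{\tau}.
\end{equation}
The factors involving $\beta$ and $\gamma$ can be removed with standard tools. Indeed, the argument of \cite{CLP} and the warm start bound of Lov\'asz and Simonovits \cite{LS} lead to \eqref{EqCLP} with $p=\pi_*/2$ (see also \cite[Lemma 7]{Salez} for an entropic warm start bound). We thus take \eqref{EqCLP} as the bound to beat on general spaces as well. Later work has examined which constraints on a lift force a conductance bound \cite{AST}, and has established analogous limits for $L^2$ convergence of lifted diffusions \cite{EL,GRW}. As far as we know, the best possible dependence of $\htau$ on $\tau$ and $p$ has not been determined.

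We determine it here. Theorem \ref{ThmLower} gives the lower bound
\begin{equation}\label{EqNew}
\htau\geq c\left(1+\sqrt{\frac{\tau}{\log(1+p^{-2}\tau^{-1})}}+\ls L-\ls(L/\tau)\right)
\end{equation}
on an arbitrary measurable space, without reversibility or regularity. Theorem \ref{ThmUpper} shows that \eqref{EqNew} is attained, up to the constant, for all $\tau$ and $p$. It turns out that \eqref{EqCLP} has the right order when $L(\ls L)^2\leq\tau\leq1/p$, but can be improved at both extremes. The logarithm disappears as $\tau$ approaches $p^{-2}$, and beyond that point the bound is of order $p\tau$, which is linear in $\tau$. When $\tau$ is of order $L$, inequality \eqref{EqCLP} gives only a constant, whereas the true answer is $\ls L+O(1)$.

For reversible lifts, \cite{CLP} showed that the gain $\tau/\htau$ is $O(L)$ and gave an example with gain of order $L/\log L$. Hermon and Peres \cite[Theorem 3(c)]{HP} found a sequence of graphs for which it has order $L$. We obtain the optimal bound for reversible lifts for all $\tau$ and $p$. It contains the same $\ls$ term.

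We now describe the proofs and their sources. As in \cite{CLP,RS}, the square root term comes from bounding $\tau$ in terms of the conductance. We do this by combining the step function argument behind the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{KLLOT} with the spectral profile method of Goel, Montenegro and Tetali \cite{GMT}. That spread-out moves improve on Cheeger's inequality is known for dense graphs \cite[Theorem 1.2 and Remark 1.4]{ANS}, and a related principle underlies blocking conductance \cite{KLM}.

The $\ls$ term cannot be seen from the conductance. To obtain it, we follow the lifted chain down the level sets of an expected hitting time of the original chain. The length of each step is at most exponential in the distance already descended, so the descent is no faster than a tower of exponentials. Our extremal lifts descend at this speed, using shortcuts that the original chain rarely takes. Rarely used shortcuts also drive the examples of \cite{DP,HP}, and \cite[Remark 2.3]{DP} uses an iterated construction, producing iterated logarithms, for a question about perturbed edge weights.

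Section \ref{SecMain} contains the definitions and statements. The conductance bound is proved in Section \ref{SecCond} and the lower bound for lifts in Section \ref{SecLower}. Section \ref{SecUpper} constructs the extremal chains. Appendix \ref{AppCompare} compares our theorem with \eqref{EqRS} in detail, and Appendix \ref{AppCont} transfers the extremal chains to the continuous setting of \cite{RS}.

\section{Notation, Assumptions and Main Results}\label{SecMain}

\subsection{Notation and Conventions}
The letters $c$ and $C$ denote positive universal constants whose values may change from line to line. Logarithms are natural, and $x_+=\max(x,0)$, $x_-=(-x)_+$. We set $\ls x=0$ for $x\leq1$ and $\ls x=1+\ls(\log x)$ for $x>1$. This function is nondecreasing, and for $x,y>0$,
\begin{equation}\label{EqLogStar}
\ls x\leq x,\qquad \ls(xy)\leq1+\max(\ls x,\ls y).
\end{equation}
The first inequality follows by induction from $1+\log x\leq x$. The second holds because $z^2\leq e^z$ for $z>0$.

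Let $K$ be a Markov kernel on a measurable space $(\Omega,\mathcal{A})$ with stationary distribution $\pi$. All sets and functions are measurable, and to avoid trivialities we assume that some set $S$ has $0<\pi(S)<1$. The mixing time of $K$ is
\[
\tau=\inf\{t: d(t)<1/4\},\qquad d(t)=\sup_{\mu\ll\pi}\|\mu K^t-\pi\|_{TV},
\]
where the supremum is over probability measures. For a finite chain with positive stationary probabilities, this is the usual worst-case mixing time. The same is true for the chains of \cite{RS} on the support of $\pi$ (see Appendix \ref{AppCompare}). Some such convention is needed, since a lift carries no information about $K(x,\cdot)$ for $x$ in a $\pi$-null set.

Write $Q(dx,dy)=\pi(dx)K(x,dy)$. The conductance and the Dirichlet form of $K$ are
\[
\Phi=\inf_{0<\pi(S)\leq1/2}\frac{Q(S\times S^c)}{\pi(S)},\qquad
\cE(g)=\frac12\iint(g(x)-g(y))^2\,dQ=\langle g,(I-K)g\rangle .
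\]
Inner products, norms and variances refer to $L^2(\pi)$ unless we say otherwise.

\begin{defn}[Lift]\label{DefLift}
A kernel $\hK$ on a measurable space $\widehat\Omega$, with stationary distribution $\hpi$, is a \textit{lift} of $K$ if there is a map $f:\widehat\Omega\to\Omega$ with the following property. If $\{\widehat X_j\}_{j\geq0}$ is the $\hK$-chain started from $\hpi$ and $Y_j=f(\widehat X_j)$, then $(Y_0,Y_1)$ has law $Q$. We write $\htau$ for the mixing time of $\hK$.
\end{defn}

This is equivalent to the definition in \cite{RS}, which extends the one in \cite{CLP}. The lift need not be lazy. Since $\pi$ is nontrivial, $\tau\geq1$ and $\htau\geq1$.

\subsection{Statement of the Theorems}
We make a single assumption on $K$.

\begin{assumption}\label{Asm}
There are a constant $p\in(0,\frac12]$, a function $\alpha:\Omega\to[\frac12,1]$ and a Markov kernel $P$ such that $K(x,\cdot)=\alpha_x\delta_x+(1-\alpha_x)P(x,\cdot)$ and
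\begin{equation}\label{EqSpread}
P(x,A)\leq\tfrac12\qquad\text{whenever } x\in\Omega \text{ and } \pi(A)\leq p .
\end{equation}
\end{assumption}

Put $L=\log(1/p)$, and for $t\geq1$ define
\[
\Gamma(t,p)=\sqrt{\frac{t}{\log(1+p^{-2}t^{-1})}},\qquad D(t,p)=\ls L-\ls(L/t).
\]
Both functions are nonnegative and nondecreasing in $t$. Also $\Gamma(t,p)\geq\max\big(pt,\sqrt{t/(3L)}\big)$.

\begin{thm}[Lower Bound for Lifts]\label{ThmLower}
Let $K$ satisfy Assumption \ref{Asm}, and let $\hK$ be a lift of $K$ with $\htau<\infty$. Then:
\begin{enumerate}
\item[(a)] $\displaystyle\tau\leq48\,\htau^{2}\log\Big(1+\frac{256}{p\,\htau}\Big)$, and consequently $\htau\geq c\,\Gamma(\tau,p)$;
\item[(b)] $\htau\geq D(\tau,p)-C$;
\item[(c)] if $\hK$ is reversible, then $\htau\geq c\,\tau/L$.
\end{enumerate}
\end{thm}

Since $\htau\geq1$, parts (a) and (b) give \eqref{EqNew}. For finite chains, part (c) is due to \cite{CLP}.

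\begin{thm}[Optimality]\label{ThmUpper}
For every $t\geq1$ and $0<p<\frac12$ there is a finite, $\frac12$-lazy, reversible chain with $\min_x\pi(x)>p$ and $\tau\geq t$ that has a finite lift satisfying
\begin{equation}\label{EqUpperGen}
\htau\leq D(t,p)+C\big(1+\Gamma(t,p)\big).
\end{equation}
There is also such a chain with a finite reversible lift satisfying
\begin{equation}\label{EqUpperRev}
\htau\leq D(t,p)+C(1+t/L).
\end{equation}
\end{thm}

Consider all chains that satisfy Assumption \ref{Asm} with a given $p$ and have $\tau\geq t$. By the two theorems and Remark \ref{RemAsm}(1) below, the least mixing time of a lift of such a chain is
\[
\Theta\big(1+\Gamma(t,p)+D(t,p)\big),
\]
and the least mixing time of a reversible lift is $\Theta(1+t/L+D(t,p))$, uniformly in $t$ and $p$. When $t\leq L$, both equal $D(t,p)$ up to an \emph{additive} universal constant.

\begin{remark}\label{RemAsm}
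Assumption \ref{Asm} covers the following $\frac12$-lazy chains.
\begin{enumerate}
\item On a finite space, \eqref{EqSpread} holds trivially for every $p<\min_x\pi(x)$.
\item In \cite{RS}, $P(x,\cdot)$ is a mixture of measures $\pi(\cdot\mid U)$ with $\pi(U)\geq\pi_*$. Then $P(x,A)\leq\pi(A)/\pi_*$, so we may take $p=\pi_*/2$. With this choice, Theorem \ref{ThmLower}(a) implies \eqref{EqRS} for all $\beta$ and $\gamma$, including its numerical constant (see Appendix \ref{AppCompare}).
\item The density of $P(x,\cdot)$ need not be bounded. If its relative entropy with respect to $\pi$ is at most $\kappa$ for all $x$, then $P(x,A)\log(1/\pi(A))\leq\kappa+\log2$, and we may take $p=e^{-2\kappa}/4$.
\end{enumerate}
\end{remark}

\begin{example}
Let $K$ be the $\frac12$-lazy walk on the circle $\mathbb{T}$ whose moves are uniform on $[-\delta,\delta]$. Here $p=\delta$ and $\tau=\Theta(\delta^{-2})$. The bound obtained in \cite[Example 1]{RS} has order $\delta^{-1}/\log(1/\delta)$, and its tightness is left open there. Inequality \eqref{EqCLP} gives order $\delta^{-1}/\sqrt{\log(1/\delta)}$. Theorem \ref{ThmLower} gives $\htau\geq c\,\delta^{-1}$, so neither is tight. For this particular walk one could also argue directly from the conductance of a half circle. The theorem shows that the same conclusion holds for every chain with these values of $\tau$ and $p$.
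\end{example}

Part (a) of Theorem \ref{ThmLower} rests on the following estimate, which takes the place of the evolving set bound in \cite[Theorem 2]{RS}.

\begin{thm}[Conductance Bound]\label{ThmCond}
If $K$ satisfies Assumption \ref{Asm} and $\Phi>0$, then
\[
\tau\leq\frac{3}{\Phi^2}\log\Big(1+\frac{1024\,\Phi}{p}\Big).
\]
\end{thm}

\section{Improved Conductance Bound}\label{SecCond}

Throughout this section, Assumption \ref{Asm} holds and $\Phi>0$. We first note that
\begin{equation}\label{EqHold}
1-\alpha_x\geq\Phi\quad\text{for $\pi$-almost every $x\in S$, whenever }\pi(S)\leq\tfrac12 .
\end{equation}
Otherwise $S'=S\cap\{1-\alpha<\Phi\}$ would have positive measure and satisfy $Q(S'\times S'^c)<\Phi\pi(S')$. In particular, $\Phi\leq\frac12$.

\begin{lemma}[Warm Start]\label{LemWarm}
Let $t_0=\lceil6/\Phi\rceil$. For every probability measure $\mu\ll\pi$ there is a function $g$ with $0\leq g\leq3/p$, $\int g\,d\pi\geq\frac{15}{16}$ and $\mu K^{t_0}\geq g\pi$.
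\end{lemma}

\begin{proof}
Let $\phi_t$ be the density of $\mu K^t$. Starting from $M_0=2$, define
\[
\nu_t=(\phi_t-M_t)_+\,\pi,\qquad q_t=\int(1-\alpha)\,d\nu_t,\qquad M_{t+1}=M_t+q_t/p .
\]
Since $M_t\geq2$, the measure $\nu_t$ lives on a set of $\pi$-measure at most $\frac12$. Hence $q_t\geq\Phi\,\nu_t(\Omega)$ by \eqref{EqHold}.

The measure $\eta=\int\nu_t(dx)(1-\alpha_x)P(x,\cdot)$ has mass $q_t$. It has a density, because $\eta\leq\mu K^{t+1}$. The set $A$ on which this density exceeds $q_t/p$ has $\pi(A)\leq p$, so $\eta(A)\leq q_t/2$ by \eqref{EqSpread}. Now
\[
\mu K^{t+1}\leq M_t\pi+\alpha\nu_t+\eta\leq M_{t+1}\pi+\alpha\nu_t+\mathbf{1}_A\eta ,
\]
and therefore $\nu_{t+1}(\Omega)\leq\nu_t(\Omega)-q_t/2$. It follows that $\sum_tq_t\leq2$, so $M_t\leq2+2/p\leq3/p$ for all $t$. It also follows that $\nu_{t_0}(\Omega)\leq(1-\Phi/2)^{t_0}\leq e^{-3}<\frac1{16}$. Take $g=\min(\phi_{t_0},M_{t_0})$.
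\end{proof}

The first bound in the next lemma is Cheeger's inequality. The second adapts \cite[Section 3.1]{KLLOT}, with \eqref{EqSpread} in place of a hypothesis on higher eigenvalues.

\begin{lemma}[Functions with Small Support]\label{LemFK}
For $0<v\leq\frac12$, let
\[
\Lambda(v)=\max\Big(\Phi^2,\frac{\Phi}{8\lceil v/p\rceil}\Big).
\]
If $g\geq0$ is bounded and $\pi(g>0)\leq v$, then $\cE(g)\geq\Lambda(v)\|g\|^2$. Moreover, $\cE(g)\geq\Lambda(\frac12)\Var(g)$ for every bounded $g$.
\end{lemma}

\begin{proof}
Let $Q_0(dx,dy)=\pi(dx)(1-\alpha_x)P(x,dy)$. Replacing $Q$ by $Q_0$ changes neither $\cE$ nor $\Phi$. By stationarity, both marginals of $Q_0$ equal $(1-\alpha)\pi\leq\pi/2$. If $u\geq0$ is bounded and $\pi(u>0)\leq\frac12$, integrating over its level sets gives
\begin{equation}\label{EqCoarea}
\Phi\int u\,d\pi\leq\iint(u(x)-u(y))_+\,dQ_0=\frac12\iint|u(x)-u(y)|\,dQ_0 .
\end{equation}
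Take $u=g^2$. Since $\iint(g(x)+g(y))^2dQ_0\leq2\|g\|^2$, the Cauchy--Schwarz inequality gives $\Phi\|g\|^2\leq\sqrt{\cE(g)}\,\|g\|$. Thus $\cE(g)\geq\Phi^2\|g\|^2$.

Next, let $k=\lceil v/p\rceil$. Using the $k$-quantiles of $g$ on $\{g>0\}$, choose $0=s_0\leq s_1\leq\dots\leq s_k=\sup g$ with $\pi(s_{i-1}<g<s_i)\leq p$ for each $i$. Let $\rho(s)=\min_i|s-s_i|$ and $F(s)=\int_0^s\rho$. For $s\in[s_{i-1},s_i]$,
\[
F(s)\geq\frac14\Big(\sum_{1\leq l<i}(s_l-s_{l-1})^2+(s-s_{i-1})^2\Big)\geq\frac{s^2}{4k}.
\]
Suppose that $g(x)\in(s_{i-1},s_i)$ and $y\sim P(x,\cdot)$. By \eqref{EqSpread}, $g(y)$ lies outside this interval with probability at least $\frac12$, and in that case $|g(x)-g(y)|\geq\rho(g(x))$. Therefore
\[
\iint\rho(g(x))^2\,dQ_0\leq2\iint(g(x)-g(y))^2\,dQ_0=4\cE(g).
\]
Since $\rho$ is $1$-Lipschitz, $|F(s)-F(s')|\leq\rho(s)|s-s'|+(s-s')^2/2$. Applying \eqref{EqCoarea} to $u=F\circ g$, and then Cauchy--Schwarz, we get
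\[
\frac{\Phi\|g\|^2}{4k}\leq\frac12\Big(\sqrt{4\cE(g)}\sqrt{2\cE(g)}+\cE(g)\Big)\leq2\cE(g).
\]
This proves the first assertion. For the second, let $m$ be a median of $g$. Then
\[
\cE(g)\geq\cE((g-m)_+)+\cE((g-m)_-)\geq\Lambda(\tfrac12)\|g-m\|^2\geq\Lambda(\tfrac12)\Var(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCond}]
Let $K^*$ be the adjoint of $K$, so that $K^*g$ is the density of $(g\pi)K$. The kernel $2K-I$ is Markov and preserves $\pi$, so it and its adjoint are contractions of $L^2(\pi)$. Expanding the squares gives
\begin{equation}\label{EqDecay}
\max\big(\|Kg\|^2,\|K^*g\|^2\big)\leq\|g\|^2-\cE(g).
\end{equation}

Fix $\mu\ll\pi$ and take $g$ from Lemma \ref{LemWarm}. Put $g_t=(K^*)^tg$ and $V_t=\Var(g_t)$. Then $0\leq g_t\leq 3/p$ and $\frac{15}{16}\leq\int g_t\,d\pi\leq1$, so $V_t\leq3/p$. By \eqref{EqDecay}, $V_{t+1}\leq V_t-\cE(g_t)$. For every set $A$,
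\[
\mu K^{t_0+t}(A)\geq\int_Ag_t\,d\pi\geq\pi(A)-\tfrac1{16}-\tfrac12\sqrt{V_t}.
\]
Consequently,
\begin{equation}\label{EqVarToTV}
V_t\leq\tfrac18\quad\Longrightarrow\quad\|\mu K^{t_0+t}-\pi\|_{TV}\leq0.24 .
\end{equation}

We claim that $\cE(g_t)\geq\Phi pV_t^2/128$. If $V_t\leq8$, this follows from $\Lambda(\frac12)\geq\Phi p/8$. If $V_t>8$, we truncate as in \cite{GMT}. Let $u=(g_t-V_t/4)_+$ and $v=4/V_t\in[p,\frac12]$. Markov's inequality gives $\pi(u>0)\leq v$, and the pointwise bound $u^2\geq g_t^2-V_tg_t/2$ gives $\|u\|^2\geq V_t/2$. Since $\lceil v/p\rceil\leq2v/p$, Lemma \ref{LemFK} yields
\[
\cE(g_t)\geq\cE(u)\geq\frac{\Phi pV_t}{64}\cdot\frac{V_t}{2},
\]
as claimed.

Averaging the claim with $\cE(g_t)\geq\Phi^2V_t$, we obtain $V_{t+1}\leq V_t(1-a-bV_t)$, where $a=\Phi^2/2$ and $b=\Phi p/256$. As long as the variances are positive, this implies $1/V_{t+1}\geq(1+a)/V_t+b$, and so
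\[
\frac1{V_t}\geq\frac ba\big((1+a)^t-1\big).
\]
Let $\ell=\log(1+8a/b)=\log(1+1024\Phi/p)$. Since $a\leq\frac18$, we have $\log(1+a)\geq4\Phi^2/9$. Hence $V_t\leq\frac18$ at $t=\lceil9\ell/(4\Phi^2)\rceil$. By concavity, $\ell\geq\log(1+2048\Phi)\geq2\Phi\log1025\geq13\Phi$. Now \eqref{EqVarToTV} gives
\[
\tau\leq\frac7\Phi+\frac{9\ell}{4\Phi^2}\leq\Big(\frac7{13}+\frac94\Big)\frac{\ell}{\Phi^2}\leq\frac{3\ell}{\Phi^2}.\qedhere
\]
\end{proof}

\section{Lower Bound for Lifted Chains}\label{SecLower}

In this section the hypotheses of Theorem \ref{ThmLower} are in force, and $\{Y_j\}$ is the stationary process of Definition \ref{DefLift}.

\subsection{Proof of Theorem \ref{ThmLower}}
Starting the lift from $\hpi$ conditioned on $f^{-1}(S)$ and running it for $\htau$ steps, we see that
\begin{equation}\label{EqEscape}
\P[Y_0\in S,\ Y_j\in G\text{ for some }j\leq\htau]\geq\tfrac14\pi(S)\qquad\text{whenever }\pi(G)\geq\tfrac12 .
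\end{equation}
For $G=S^c$, the left side is at most $\htau\,Q(S\times S^c)$. This gives the conductance inequality used in \cite{CLP,RS}:
\begin{equation}\label{EqPhiLift}
1/\Phi\leq4\htau .
\end{equation}

The second use of \eqref{EqEscape} requires a function that the original chain can descend only slowly. It is supplied by the next proposition, which is proved in Section \ref{SecPot}.

\begin{prop}\label{PropPot}
There is a universal constant $C_1\geq32$ such that, if $\tau\geq C_1\htau^3$, then some bounded function $H\geq0$ satisfies
\[
H\leq1+KH,\qquad\pi(H=0)\geq\tfrac12,\qquad\pi(H>\tau/32)\geq p .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
(a) For $B>0$, the function $x\mapsto x^2\log(1+B/x)$ is increasing. The first inequality therefore follows from Theorem \ref{ThmCond} and \eqref{EqPhiLift}. With $u=p\htau$ and $z=p^2\tau$, it reads $z\leq48u^2\log(1+256/u)$. In particular, $z\leq Cu$. Substituting this back gives
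\[
z\leq48u^2\log(1+C/z)\leq Cu^2\log(1+1/z),
\]
which is the bound $\htau\geq c\,\Gamma(\tau,p)$.

(b) If $\tau<C_1\htau^3$, then \eqref{EqLogStar} gives $D(\tau,p)\leq1+\ls\tau\leq\ls\htau+C\leq\htau+C$. So assume $\tau\geq C_1\htau^3$. Take $H$ from Proposition \ref{PropPot} and put $v(s)=\pi(H>s)$.

We first show that long downward jumps are rare: for all $s\geq0$, $b>0$ and $j\geq0$,
\begin{equation}\label{EqOvershoot}
\P[H(Y_j)>s,\ H(Y_{j+1})\leq s-b]\leq v(s)/b .
\end{equation}
Let $\xi=H(Y_j)-s$ and $\xi'=H(Y_{j+1})-s$. The pair $(Y_j,Y_{j+1})$ has law $Q$ and $H-KH\leq1$, so
\[
\E[(\xi-\xi')\mathbf{1}_{\xi>0}]\leq v(s).
\]
By stationarity, $\E[\xi\mathbf{1}_{\xi>0}]=\E[\xi'_+]\geq\E[\xi'_+\mathbf{1}_{\xi>0}]$. Hence $\E[\xi'_-\mathbf{1}_{\xi>0}]\leq v(s)$, and Markov's inequality gives \eqref{EqOvershoot}.

Next we choose a level below which $v$ grows at most exponentially. Let $m=\lfloor\tau/32\rfloor\geq1$ and $r=\max(1,2L/m)$. Let $s_*$ maximize $v(s)e^{rs}$ over $s\in\{0,1,\dots,m\}$. Since $v(m)\geq e^{-L}$,
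\[
e^{rs_*}\geq v(s_*)e^{rs_*}\geq e^{rm-L}\geq e^{rm/2}.
\]
Thus $s_*\geq m/2$ and $v(s_*)>0$. By maximality,
\begin{equation}\label{EqGrowth}
v(s_*-a)\leq e^{ra}v(s_*),\qquad a=0,1,\dots,s_* .
\end{equation}

Define integers $a_0=0$ and $a_{j+1}=a_j+\lceil2^{j+3}e^{ra_j}\rceil$. We claim that $a_{\htau}>s_*$. Suppose not. If $H(Y_0)>s_*$ and $H(Y_i)=0$ for some $i\leq\htau$, then there is a $j<\htau$ with
\[
H(Y_j)>s_*-a_j\qquad\text{and}\qquad H(Y_{j+1})\leq s_*-a_{j+1}.
\]
By \eqref{EqOvershoot} and \eqref{EqGrowth}, the probability that such a $j$ exists is at most
\[
\sum_{j<\htau}\frac{e^{ra_j}v(s_*)}{a_{j+1}-a_j}\leq\sum_{j<\htau}2^{-j-3}v(s_*)<\frac{v(s_*)}4 .
\]
This contradicts \eqref{EqEscape} with $S=\{H>s_*\}$ and $G=\{H=0\}$, and so proves the claim.

Finally, put $z_j=4r(a_j+1)$. Since $a_j\geq j$ and $r\geq1$, we have $a_{j+1}+1\leq10e^{2ra_j}$. Since also $40r\leq e^{4r}$, this gives $z_{j+1}\leq e^{z_j}$. The claim implies $z_{\htau}\geq m$, and therefore
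\[
\ls m\leq\htau+\ls(4r).
\]
Now $L\leq mr$ and $4r\leq512\max(1,L/\tau)$. Two applications of \eqref{EqLogStar} yield
\[
\ls L\leq1+\htau+\ls(4r)\leq\htau+\ls(L/\tau)+C .
\]

(c) Let $\widehat\Pi$ denote integration against $\hpi$. The operator $\hK^{\htau}-\widehat\Pi$ has norm at most $\frac12$ on $L^\infty(\hpi)$. It is self-adjoint, so the same bound holds on $L^1(\hpi)$ and, by interpolation, on $L^2(\hpi)$. By the spectral theorem, $\hK-\widehat\Pi$ has norm at most $2^{-1/\htau}\leq1-1/(2\htau)$ on $L^2(\hpi)$. Applying this to functions $g\circ f$ gives $\cE(g)\geq\Var(g)/(2\htau)$. In the notation of the proof of Theorem \ref{ThmCond}, we get $V_t\leq(3/p)e^{-t/(2\htau)}$. By \eqref{EqVarToTV} and \eqref{EqPhiLift},
\[
\tau\leq24\htau+\lceil2\htau\log(24/p)\rceil\leq C\htau L .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{PropPot}}\label{SecPot}
We take $H$ to be a truncated expected hitting time of a set from which the chain equilibrates quickly. This way of passing from mixing to hitting comes from \cite{BHP}.

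\begin{proof}
Since $d(\tau-1)\geq\frac14$, there are $\mu\ll\pi$ and a set $B$ such that $\varphi=\mathbf{1}_B-\pi(B)$ satisfies $\mu K^{\tau-1}\varphi\geq\frac3{16}$. By \eqref{EqDecay} and Lemma \ref{LemFK}, $\|K^s\varphi\|^2\leq\frac14(1-\Phi^2)^s$. Define
\[
s_0=\lceil\Phi^{-2}\log(32\Phi^{-2})\rceil,\qquad G=\{x:|K^s\varphi(x)|\leq\tfrac18\text{ for all }s\geq s_0\}.
\]
Chebyshev's inequality gives $\pi(G^c)\leq16\sum_{s\geq s_0}(1-\Phi^2)^s\leq\frac12$. By \eqref{EqPhiLift}, $s_0\leq C\htau^3$ and $3/\Phi\leq12\htau$. We can therefore fix $C_1$ so that $\tau\geq C_1\htau^3$ implies
\begin{equation}\label{EqC1}
\frac{\tau-s_0}{16}-\frac3\Phi\geq\frac{\tau}{32}.
\end{equation}

Let $\sigma\geq0$ be the hitting time of $G$ for the $K$-chain, and set $H(x)=\E_x[\min(\sigma,\tau)]$. Then $H$ is bounded, vanishes on $G$, and satisfies $H\leq1+KH$. By the strong Markov property,
\[
\tfrac3{16}\leq\mu K^{\tau-1}\varphi\leq\tfrac18+\P_\mu[\sigma\geq\tau-s_0].
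\]
Hence the $\pi$-essential supremum $M$ of $H$ satisfies $M\geq\int H\,d\mu\geq(\tau-s_0)/16>0$.

By \eqref{EqC1}, it remains to show that $A=\{H>M-3/\Phi\}$ has $\pi(A)\geq p$. Suppose not. For almost every $x\notin G$ we have $1-\alpha_x\geq\Phi$ by \eqref{EqHold}, and then $P(x,\{H>M\})=0$ by stationarity. For such $x$, the inequality $(1-\alpha_x)(H(x)-PH(x))\leq1$ and \eqref{EqSpread} give
\[
H(x)\leq\frac1\Phi+PH(x)\leq\frac1\Phi+M-\frac{3}{2\Phi}=M-\frac1{2\Phi}.
\]
Since $H=0<M$ on $G$, this contradicts the definition of $M$.
\end{proof}

\section{Lifts that Attain the Bound}\label{SecUpper}

All of our examples, apart from a two-state chain, belong to one family.

\begin{prop}\label{PropFamily}
Let $\theta>0$, let $n$ be an integer with $\theta n\geq2$, and let $h\geq3+3/\theta$. There is a $\frac12$-lazy reversible chain on $\{0,1,\dots,2n\}$, together with a finite lift, such that
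\[
\min_x\pi(x)\geq\frac{\theta e^{-2\theta n}}{17},\qquad\tau\geq\frac{nh}{8},\qquad\htau\leq(\ls n-\ls\theta)_++Ch .
\]
If $\theta\geq1$, the lift can be taken to be reversible.
\end{prop}

We first choose the parameters, and then give the construction.

\subsection{Derivation of Theorem \ref{ThmUpper} from Proposition \ref{PropFamily}}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
Write $\Gamma=\Gamma(t,p)$, $D=D(t,p)$ and $\ell=\log(1+p^{-2}t^{-1})$.

If $L<8$, take the two-state chain that changes state with probability $1/(8t)$, and let it be its own lift. It has $d(s)=\frac12(1-\frac1{4t})^s$, so $t\leq\tau\leq5t$. Both \eqref{EqUpperGen} and \eqref{EqUpperRev} hold, since $\Gamma\geq e^{-8}t$ and $t/L\geq t/8$.

Assume from now on that $L\geq8$. We apply Proposition \ref{PropFamily} with $h=3+3/\theta+8t/n$, which ensures that $\tau\geq t$, and with the following choices of $n$ and $\theta$.

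\textit{Reversible lifts.} Let $n=\lceil\min(t,L/8)\rceil$ and $\theta=L/(4n)$. Then $\theta n\geq2$ and $\theta\geq\max(1,L/(8t))$. Hence $\min_x\pi(x)\geq e^{-L/2}/17>p$. Also $h\leq C(1+t/L)$, and $(\ls n-\ls\theta)_+\leq D+C$ by \eqref{EqLogStar}. This proves \eqref{EqUpperRev} for all $t$. It also proves \eqref{EqUpperGen} for $t\leq L$.

\textit{General lifts, $t>L$ and $\ell\geq20$.} Here $D=\ls L$. Let $n=\lceil\sqrt{t\ell}\,\rceil$ and $\theta=\ell/(8n)$. Then $\theta n\geq2$ and $1/\theta\leq16\Gamma\leq4\sqrt t$. Since $t^{-1/2}=p\sqrt{e^\ell-1}\geq pe^{\ell/2}/2$,
\[
\min_x\pi(x)\geq\frac{pe^{\ell/2}}{8}\cdot\frac{e^{-\ell/4}}{17}\geq\frac{e^5}{136}\,p>p .
\]
Moreover, $h\leq3+56\Gamma$. From $\ell\leq3L$ we get $n\leq Lh$, so $\ls n\leq D+1+h$ by \eqref{EqLogStar}. This proves \eqref{EqUpperGen}.

\textit{General lifts, $t>L$ and $\ell<20$.} Here $1/p\leq e^{20}pt$. Let $n=\lfloor1/(500p)\rfloor\geq1$ and $\theta=2/n$. Then $\min_x\pi(x)\geq2e^{-4}/(17n)>p$, and
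\[
\htau\leq n+Ch\leq C(1/p+pt)\leq Cpt\leq C\Gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{PropFamily}}\label{SecConstr}
Define three sequences by
\[
a_0=0,\qquad w_j=e^{\theta a_j/4},\qquad b_j=\lfloor w_j\rfloor,\qquad a_{j+1}=a_j+b_j .
\]
Note that $b_j\geq1$ and $a_j\geq j$. Let $J$ be the least positive integer with $b_{J-1}\geq2n$.

We build a weighted graph consisting of a root $o$ and paths attached to it, which we call \textit{legs}. For $1\leq k\leq2n+a_J$, let $J_k=\min(J,\min\{j:a_j\geq k\})$. Leg $k$ is the path
\[
(k,0),\ (k,1),\ \dots,\ (k,J_k-1),\ (k,J_k):=o .
\]
The edge between $(k,j)$ and $(k,j+1)$ has weight $e^{-\theta k}w_j$. The tip $(k,0)$ carries a loop of weight $e^{-\theta k}h$. The weight of a vertex is the sum of the weights of its edges, with a loop counted once. Thus, if we set $w_{-1}=h$, a vertex $(k,j)\neq o$ has weight $e^{-\theta k}(w_{j-1}+w_j)$. Let $W$ be the total weight of these vertices, and give $o$ a loop of weight $15W$. We call a step \textit{inward} if it moves towards $o$, and \textit{outward} if it moves away from $o$.

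Let $\hK_1$ be the random walk on this graph. It is reversible, and its stationary distribution is proportional to the vertex weights. Define
\[
f(o)=0,\qquad f(k,j)=\min(k-a_j,2n)\quad\text{for }j<J_k .
\]
Let $K$ be the chain on $\{0,\dots,2n\}$ whose flow $Q$ is the image under $f$ of the stationary flow of $\hK_1$. Then $K$ is reversible and $\hK_1$ is a lift of $K$. The proposition follows from the next four lemmas.

\begin{lemma}\label{LemBasic}
The chain $K$ is $\frac12$-lazy, $\pi(0)\geq\frac{15}{16}$, and $\min_x\pi(x)\geq\theta e^{-2\theta n}/17$.
\end{lemma}

\begin{proof}
Put $Z=\sum_{0\leq j<J}(w_{j-1}+w_j)e^{-\theta a_j}$. Then
\[
h\leq Z\leq h+2\sum_{j\geq0}e^{-3\theta j/4}\leq h+2+\frac8{3\theta}\leq2h .
\]
For $1\leq y\leq2n+a_J$, consider the vertices $(k,j)\neq o$ with $k-a_j=y$. Their total weight is at most $Ze^{-\theta y}$. Equality holds if $y\leq2n$, since then $(y+a_j,j)$ is such a vertex for every $j<J$. One of these vertices carries a loop of weight $he^{-\theta y}$. Hence $K(x,x)\geq h/Z\geq\frac12$ for $1\leq x\leq2n$. Also $W\leq Z/(e^\theta-1)\leq Z/\theta$.

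The weight of $o$ lies between $15W$ and $16W$. So $K(0,0)\geq\frac{15}{16}$ and $\pi(0)\geq\frac{15}{16}$, and the total weight of all vertices is at most $17Z/\theta$. Every fibre of $f$ has weight at least $Ze^{-2\theta n}$, which gives the last claim.
\end{proof}

\begin{lemma}
The mixing time of $K$ is at least $nh/8$.
\end{lemma}

\begin{proof}
From a state $0<x<2n$, the chain $K$ moves to
\begin{align*}
(x-b_j)_+&\quad\text{with probability } w_je^{-\theta a_j}/Z,&&0\leq j<J,\\
\min(x+b_j,2n)&\quad\text{with probability } w_je^{-\theta a_{j+1}}/Z,&&0\leq j<J-1,
\end{align*}
and otherwise holds. These moves come from the inward edge at $(x+a_j,j)$ and the outward edge at $(x+a_{j+1},j+1)$, respectively. For $j=J-1$, the inward edge leads to $o$, and indeed $(x-b_{J-1})_+=0$.

Let $\Psi(y)=e^{\theta(y-n)}-1-\theta(y-n)$. This function is convex, with minimum $\Psi(n)=0$, and
\[
\Psi(2n)\geq\Psi(0)\geq\theta n-1\geq\theta n/2 .
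\]
The expected increment of $\Psi$ can only increase if we remove the truncations at $0$ and $2n$. The same is true if we add an upward term for $j=J-1$, because $\Psi(x+b_{J-1})\geq\Psi(2n)\geq\Psi(x)$. Thus
\begin{align*}
K\Psi(x)-\Psi(x)&\leq\frac1Z\sum_{j<J}w_j\Big[e^{-\theta a_j}\big(\Psi(x-b_j)-\Psi(x)\big)+e^{-\theta a_{j+1}}\big(\Psi(x+b_j)-\Psi(x)\big)\Big]\\
&=\frac\theta Z\sum_{j<J}w_jb_j\big(e^{-\theta a_j}-e^{-\theta a_{j+1}}\big)\\
&\leq\frac{2\theta}{Z}\sum_{j<J}\big(e^{-\theta a_j/2}-e^{-\theta a_{j+1}/2}\big)\leq\frac{2\theta}h .
\end{align*}
In the second line, the exponential part of $\Psi$ cancels for each $j$. The third line uses $w_jb_j\leq e^{\theta a_j/2}$ and $(A^2-B^2)/A\leq2(A-B)$ for $A\geq B>0$.

Start the chain at $n$ and stop it when it reaches $\{0,2n\}$. The expected value of $\Psi$ for the stopped chain at time $s$ is at most $2\theta s/h$. So the probability of stopping by time $s$ is at most $4s/(nh)$. For $s\leq nh/8$ we get $K^s(n,0)\leq\frac12$, and hence $d(s)\geq\frac{15}{16}-\frac12>\frac14$.
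\end{proof}

\begin{lemma}
We have $J\leq(\ls n-\ls\theta)_++C(1+1/\theta)$.
\end{lemma}

\begin{proof}
Let $z_j=\theta a_j/16$, so that $w_j=e^{4z_j}$. Since $b_j\geq w_j/2$,
\[
z_{j+1}\geq z_j+\frac{\theta}{32}e^{4z_j}.
\]
Thus at most $1+32e^{-4i}/\theta$ terms of the sequence lie in $[i,i+1)$. If $j_0$ is the first index with $z_{j_0}\geq\lceil32/\theta\rceil$, it follows that $1\leq j_0\leq C(1+1/\theta)$.

For $j\geq j_0$ we have $e^{3z_j}\geq32/\theta$, and so $z_{j+1}\geq e^{z_j}$. Since $z_{j_0}\geq z_1=\theta/16$, we obtain $\ls z_{j_0+i}\geq i+\ls(\theta/16)$ for all $i\geq0$. As soon as $z_j\geq2n$, we have $b_j\geq2n$. Hence
\[
J\leq j_0+2+\big(\ls(2n)-\ls(\theta/16)\big)_+ ,
\]
and \eqref{EqLogStar} completes the proof.
\end{proof}

To handle small $\theta$ we add a direction variable, in the manner of \cite{DHN}. Split each vertex $(k,j)$ with $1\leq j<J_k$ into an inward copy of weight $e^{-\theta k}w_{j-1}$ and an outward copy of weight $e^{-\theta k}w_j$. Define a kernel $\hK_2$ by the following rules.
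\begin{enumerate}
\item From a tip or from the root, step as $\hK_1$ does.
\item From an inward copy, step inward.
\item From the outward copy of $(k,j)$, step outward with probability $w_{j-1}/w_j$, and otherwise step inward.
\item A step that arrives at a split vertex enters the copy labelled by the direction of that step.
\end{enumerate}
With these weights, the total flow out of the two copies of $(k,j)$ is $e^{-\theta k}w_j$ inward and $e^{-\theta k}w_{j-1}$ outward. So the flow across every edge, in either direction, equals the weight of that edge. It follows that the flow into each state equals its weight. Hence the normalized weights are stationary for $\hK_2$, and $\hK_2$ is a lift of $\hK_1$ and therefore of $K$.

\begin{lemma}\label{LemFast}
The mixing time of $\hK_2$ is at most $J+Ch$. If $\theta\geq1$, the same is true of $\hK_1$.
\end{lemma}

\begin{proof}
For either chain, let $\sigma$ be the hitting time of $o$. Let $R$ and $R'$ be the numbers of outward steps and loop steps taken before $\sigma$. The chain stays on one leg until time $\sigma$, so $\sigma\leq J+2R+R'$. We claim that $\E[2R+R']\leq Ch$ from every starting state.

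Under $\hK_2$, an inward step is followed only by inward steps until time $\sigma$. Each outward step has probability $w_{j-1}/w_j\leq e^{-\theta/4}$, and the holding probability at a tip is $h/(h+1)$. Thus $\E R\leq4/\theta$ and $\E R'\leq h$, which proves the claim for $\hK_2$.

For $\hK_1$ we use a standard fact about networks \cite[Lemma 9.6]{LPW}. For the walk started at $u$, the expected number of visits to $u$ before hitting $o$ equals the weight of $u$ times the effective resistance between $u$ and $o$. From any other starting point it is no larger. When $\theta\geq1$ we have $w_{i+1}/w_i\geq e^{b_i/4}\geq e^{1/4}$, so the resistance between $(k,j)$ and $o$ is at most $5e^{\theta k}/w_j$. Hence $\E R'\leq5h$ and
\[
\E R\leq5\sum_{j\geq0}\frac{w_j}{w_{j+1}}\leq5\sum_{j\geq0}\exp\big(-\lfloor e^{j/4}\rfloor/4\big)\leq C .
\]
This proves the claim for $\hK_1$.

By Markov's inequality, there is an integer $s\leq J+Ch$ with $\P[\sigma>s]\leq\frac1{16}$ from every state. Since $\hpi(o)\geq\frac{15}{16}$, the chain started at $o$ is within $\frac1{16}$ of $\hpi$ in total variation at all times. The distance to stationarity at time $s$ is therefore at most $\frac18$.
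\end{proof}

Since $h\geq3+3/\theta$, these lemmas prove Proposition \ref{PropFamily}.

\appendix

\section{Comparison with Earlier Bounds}\label{AppCompare}

In \cite{RS}, mixing times are defined by a supremum over starting points. Our $\htau$ is never larger than theirs. We check that the two definitions of $\tau$ agree under their assumptions, provided that $\Omega$ is the support of $\pi$.

In their setting $\pi$ has no atoms, and $\eta_x=(1-\alpha_x)P(x,\cdot)$ is absolutely continuous with respect to $\pi$. Their continuity condition says that $\|K(x,\cdot)-K(y,\cdot)\|_{TV}\leq\min(\alpha_x,\alpha_y)+\epsilon$ when $x$ and $y$ are close. For $x\neq y$, this means that $|\alpha_x-\alpha_y|+|\eta_x-\eta_y|(\Omega)\leq2\epsilon$. In the decomposition
\[
K^t(x,\cdot)=\alpha_x^t\delta_x+\sum_{s=0}^{t-1}\alpha_x^s\,\eta_xK^{t-1-s},
\]
the coefficient $\alpha_x^t$ is therefore continuous in $x$, and the sum is absolutely continuous and depends continuously on $x$ in total variation. Let $\mu_\delta$ be $\pi$ conditioned on the ball of radius $\delta$ about $x$. The $\pi$-measure of this ball tends to $0$ with $\delta$, so
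\[
\|\mu_\delta K^t-\pi\|_{TV}\to\|K^t(x,\cdot)-\pi\|_{TV}.
\]
Hence $d(t)=\sup_x\|K^t(x,\cdot)-\pi\|_{TV}$, as required.

Inequality \eqref{EqRS} can be written as $\tau\leq A\,\htau^2\log(4/\pi_*)$, where
\[
A=512\,\gamma^{-1}\log(2/\sqrt\beta)\geq512\log2>354 .
\]
Theorem \ref{ThmLower}(a) with $p=\pi_*/2$ gives
\[
\tau\leq48\,\htau^2\log(513/\pi_*)\leq240\,\htau^2\log(4/\pi_*),
\]
even after the factor $\htau$ inside the logarithm has been discarded.

The mixing time used in \cite{CLP} is the least mean length of a stopping rule that produces an exact sample from the stationary distribution, maximized over starting distributions. Denote it by $\widehat{\mathcal H}$ for the lift. Such a rule stops in $f^{-1}(G)$ with probability $\pi(G)$, and it stops by time $4\widehat{\mathcal H}$ with probability at least $\frac34$. So \eqref{EqEscape} holds with $\lceil4\widehat{\mathcal H}\rceil$ in place of $\htau$. The proofs of parts (a) and (b) of Theorem \ref{ThmLower} use the mixing of the lift only through \eqref{EqEscape}. These two parts therefore hold with the same replacement.

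\section{Extremal Chains on Continuous Spaces}\label{AppCont}

The bound \eqref{EqNew} cannot be improved by restricting to the chains considered in \cite{RS}. To see this, let $K$ and $\hK$ be as in Proposition \ref{PropFamily}. Choose disjoint closed intervals $I_x\subset\mathbb{R}$ of lengths $\pi(x)$, and on their union define
\[
K'(u,\cdot)=\tfrac12\delta_u+\tfrac12\sum_y(2K-I)(x,y)\,\mathrm{Unif}(I_y),\qquad u\in I_x .
\]
This kernel is reversible with respect to Lebesgue measure. Its holding probability is constant, and the law of its moves is constant on each interval. It thus satisfies the assumptions of \cite[Theorem 1]{RS}, with $\pi_*\geq\min_x\pi(x)$ and $\beta$ sufficiently small. The index of the current interval evolves according to $K$, so $K'$ has mixing time at least $\tau$.

To lift $K'$, run $\hK$ together with a point of the interval $I_{f(\widehat X_j)}$. When $f(\widehat X_j)$ stays at $x$ for a step, keep the point with probability $1/(2K(x,x))$. In all other cases, redraw it uniformly from the current interval. In stationarity the point is conditionally uniform and is kept with overall probability $\frac12$, so this chain is a lift of $K'$.

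After a redraw, the point is uniform given the trajectory of $\widehat X$. From $o$, the probability of no redraw in four steps is $\frac1{16}$. With $s$ as in the proof of Lemma \ref{LemFast}, the distance to stationarity at time $s+4$ is therefore at most $\frac3{16}$. Hence this lift also has mixing time at most $(\ls n-\ls\theta)_++Ch$.

\end{document}
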